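# Active Learning for Extended Finite State Machines with Computed Bit-Vector and Set Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for learning register automata infer variables that hold copies of input values. We show how to infer variables that are *computed* from the inputs and never displayed. We consider deterministic extended finite state machines (EFSMs) with a fixed number of bit-vector variables, arbitrary bitwise assignments, and guards that count the bits set in bitwise terms. Given a bound on the number of locations, a randomized algorithm learns such a machine exactly from membership and equivalence queries. Its running time is polynomial in that bound, the number of actions, the length of counterexamples and the word width, although the state space is exponential in the width. If guards only test terms for zero and tests may have any width, a deterministic polynomial-time algorithm learns one model that is correct for all widths. The first result also covers EFSMs with a fixed number of set variables over a domain with equality, at a cost polynomial in the number of distinct data values. Under standard cryptographic assumptions, polynomial-time learning becomes impossible if we add shifts, addition, or an order on set elements.

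## 1. Introduction

Active automata learning constructs a model of a component from tests and counterexamples. The $L^*$ algorithm [Ang87] does so in time polynomial in the number of states. This guarantee is of little use when the component has variables, since a single 64-bit variable can contribute $2^{64}$ states. One would rather learn an *extended finite state machine* (EFSM), with guards and assignments, at a cost governed by its control structure.

Cassel, Howar, Jonsson and Steffen [CHJS16] made a major step in this direction. Their algorithm $SL^*$ learns *register automata* and is parameterized by the relations allowed in guards. Three limitations remain. Assignments can only copy input values. A model stores boundedly many values, so containers must be given a small capacity. Finally, the tree queries on which the algorithm rests can require exponentially many tests.

The first limitation excludes much ordinary code. A component that accumulates flags by $x := x \vee p$, keeps a checksum by $x := x \oplus p$, or collects identifiers by $x := x \cup \{p\}$ holds a value that may occur nowhere in its input. A learner that observes only acceptance must discover both this value and the way it is computed.

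**Contribution.** We solve this problem for deterministic EFSMs with bitwise assignments. Let the target have $n$ locations and $r$ bit-vector variables, and put $k=2^r$.

- *Counting guards, fixed width $w$* (Theorem 7.6). Guards may be arbitrary conditions on the numbers of bits set in bitwise terms, and initial values may be unknown. Given $n$ and $k$, a randomized algorithm returns an equivalent EFSM with $r$ variables. Its time is polynomial in $n(w+1)^{k^2}$, the number of actions, and the length of counterexamples. The flat automaton can have $n k^w$ states.
- *Zero tests, all widths* (Theorem 6.4). If guards only compare terms with zero and tests may have any width, a deterministic algorithm returns an EFSM with at most $r$ variables that is correct for every width. For fixed $r$, it takes polynomial time and a number of equivalence queries linear in $n$.

Both algorithms use ordinary membership queries. A Myhill–Nerode theorem (Theorem 4.2) turns the first result into a symmetry reduction theorem for black-box learning: what matters is the number of Nerode classes *up to permutations of bit positions*, as long as each class distinguishes boundedly many kinds of positions. We also obtain an algorithm for machines with a fixed number of set variables (Corollary 8.1), and cryptographic lower bounds for the obvious extensions (Theorem 8.2).

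The dependence on $r$ is steep, the number of locations returned need not be minimal, and we have not implemented the algorithms.

**Related work.** The successors of $SL^*$ [DFH+24, FJST26] need far fewer tests, but their registers still hold copies. Groz et al. [GVS+26] infer rich guards and output functions by genetic programming, assuming that registers hold the last observed parameter values. Symbolic automata [DD17] handle large alphabets but have no variables.

Automata with symmetries have a general Myhill–Nerode theory [BKL14] and a learning algorithm [MSS+17]. That algorithm tests every orbit of prefix–suffix combinations, whose number is already factorial for equality [Fuj26]. Over bit-vectors of arbitrary width, there are $2^{2^m}-1$ inequivalent ways to instantiate $m$ parameters. Zhou [Zho24] bounds the number of queries for equality automata with boundedly many stored values, without a time bound.

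Models that store unbounded sets include class memory automata [BS10] and history-register automata [GT16]. Learning algorithms exist for restricted classes, such as session automata [BHLM14] and transparent data automata [DHLT14]. Fisman, Izsak and Jacobs [FIJ24] study the learning of broadcast protocols. Their processes are anonymous, whereas our inputs address positions individually. To our knowledge, no earlier algorithm learns either of our two classes in polynomial time.

We borrow several techniques. Observation tables and breakpoints come from [Ang87, RS93], and symmetry reduction for known systems from [ES96, ID96]. Renaming values in a suffix to detect storage is standard [HSJC12]. Random permutations within blocks are used to test partial symmetry of Boolean functions [BWY15]. Our sampled model is in the spirit of learning hidden-state processes from conditional samples [KKMZ23].

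**Outline.** Section 2 explains the ideas on an example. Section 3 defines the machines, Section 4 gives the Myhill–Nerode theorem, and Section 5 proves a lemma shared by both algorithms. Sections 6 and 7 present the algorithms. Section 8 treats set variables and lower bounds, and Section 9 concludes.

## 2. Main Ideas

**Example (Interrupt controller).** A controller has two $w$-bit variables *pend* and *mask*, initially zero. The input $\mathsf{raise}(p)$ performs $\mathit{pend} := \mathit{pend}\vee p$, and $\mathsf{flip}(p)$ performs $\mathit{mask} := \mathit{mask}\oplus p$. The input $\mathsf{ack}(p)$ is valid only if $p=\mathit{pend}\wedge\neg\mathit{mask}$, and then performs $\mathit{pend}:=\mathit{pend}\wedge\mathit{mask}$. An EFSM with two locations accepts the words in which all acknowledgements are valid.

Raising lines one at a time produces $2^w$ inequivalent prefixes from only $w$ data values. Hence a deterministic register automaton with $n$ locations and $r$ registers needs $n(w+1)^r\ge 2^w$, whatever relations its guards use. □

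**Lanes and colors.** We call a bit position a *lane*. In the example, each lane is in one of four states, and lanes in the same state are interchangeable. If lane states were visible, we could count them and run $L^*$ on the counts. Since they are hidden, the Learner keeps its own *coloring* of the lanes. Colors become the variables of the hypothesis, and the rules for updating them become its assignments.

**Gluing.** To compare prefixes, the Learner must attach a suffix of one word to a prefix of another. This requires matching their lanes. When the coloring is too coarse, the outcome depends on which of exponentially many matchings is chosen. We remove this dependence in two ways. If the width is free, we join *every* prefix lane to *every* suffix lane of the same color. If the width is fixed, we take a *random* matching that respects colors. The outcome, or its distribution, then depends only on the location and on how colors overlap with hidden states. There are few such *types*, even when the coloring is wrong.

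**Splitting.** Colors are split only on evidence that the target distinguishes the two parts. This keeps the number of colors bounded, and with it the number of types.

## 3. Data Languages and Machines

**Data languages.** Let $\Sigma$ be a finite set of actions, and write $[j]=\{1,\dots,j\}$. A *data value* of width $w\geq1$ is a function $d:[w]\to\{0,1\}$. A *data word* is a sequence of symbols $\alpha(d)$ of the same width, with $\alpha\in\Sigma$. A *data language* $\mathcal L$ maps words to $\{+,-\}$.

For functions $x_1,\dots,x_j$ on $[w]$, the *histogram* $\mathrm{hist}(x_1,\dots,x_j)$ records how many lanes take each tuple of values. We write $f(x,y)$ for $i\mapsto f(x(i),y(i))$. A permutation $g$ of $[w]$ acts on functions by $gx=x\circ g^{-1}$, and on words symbol by symbol.

We use two elementary facts throughout. Two tuples of functions have the same histogram iff a permutation maps one to the other. A permutation that fixes $x$ is a product of fewer than $w$ transpositions $(i\,j)$ with $x(i)=x(j)$.

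**Definition 3.1 (Counting machine).** A *counting machine* of width $w$ with $k$ *lane states* is a tuple $(Q,q_0,\sigma_0,\Delta,\lambda)$, where

- $Q$ is a finite set of locations, $q_0\in Q$, and $\lambda:Q\to\{+,-\}$,
- $\sigma_0:[w]\to[k]$ is the initial valuation, and
- $\Delta$ maps a location, an action and a histogram over $[k]\times\{0,1\}$ to a location and an *assignment* $f:[k]\times\{0,1\}\to[k]$.

The machine starts in $\langle q_0,\sigma_0\rangle$. On $\alpha(d)$ it moves from $\langle q,\sigma\rangle$ to $\langle q',f(\sigma,d)\rangle$, where $(q',f)=\Delta(q,\alpha,\mathrm{hist}(\sigma,d))$. A word is labeled by $\lambda$ of the last location. □

The run on $gv$ from $\langle q,g\sigma\rangle$ visits the same locations as the run on $v$ from $\langle q,\sigma\rangle$.

**Definition 3.2 (Bitwise machine).** A *bitwise machine* is defined in the same way, except that all lanes start in one state and $\Delta$ receives only the *set* of pairs $(\sigma(i),d(i))$ that occur. It reads words of every width. □

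For an EFSM with $r$ bit-vector variables, the state of a lane is the tuple of its $r$ bits, so $k=2^r$. The maps $f$ are exactly the parallel assignments of terms built from $\wedge,\vee,\neg$. Boolean combinations of equations between such terms give bitwise machines. Arbitrary conditions on the numbers of bits set in such terms give counting machines. An unknown constant in a counting machine is a variable that never changes.

**Queries.** A *membership query* returns $\mathcal L(z)$ for a chosen word $z$. An *equivalence query* submits a machine and returns either "yes" or an arbitrary word on which it errs.

## 4. Nerode Equivalence and Automata

In this section, we describe the size of counting machines in terms of languages. Fix a width $w$. The *residual* of a word $u$ is the set $\mathcal L_u=\{v:\mathcal L(uv)=+\}$.

**Definition 4.1 (Symmetric index and diversity).** Words $u,u'$ are *equivalent up to symmetry* if $\mathcal L_{u'}=g\mathcal L_u$ for some permutation $g$. The number of classes is the *symmetric index* of $\mathcal L$. Lanes $i,j$ are *twins* in a set $R$ of words if $(i\,j)R=R$. The *diversity* of $\mathcal L$ is the largest number of twin classes in a residual. □

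Being twins is an equivalence relation, since $(i\,j)=(i\,l)(l\,j)(i\,l)$.

**Theorem 4.2 (Myhill–Nerode).** *A language of symmetric index $n$ and diversity $k$ is accepted by a counting machine with $n$ locations and $k$ lane states. Conversely, the language of any such machine has diversity at most $k$ and symmetric index at most $n(w+1)^k$.*

*Proof.* For each class $q$, choose a residual $R_q$ and a map $\sigma_q$ that numbers its twin classes. Let the state $\langle q,g\sigma_q\rangle$ denote $gR_q$. This is well defined, since every permutation that fixes $\sigma_q$ fixes $R_q$.

Given $\alpha$ and a histogram $h$ with first marginal $\mathrm{hist}(\sigma_q)$, choose $d$ with $\mathrm{hist}(\sigma_q,d)=h$. The residual of $R_q$ after $\alpha(d)$ has the form $g'R_{q'}$. Lanes that agree on $\sigma_q$ and $d$ are twins in it, so $g'\sigma_{q'}=f(\sigma_q,d)$ for some $f$. Put $\Delta(q,\alpha,h)=(q',f)$.

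Any valuation and input with histogram $h$ have the form $g\sigma_q$ and $gd$. The successor state is then $\langle q',gg'\sigma_{q'}\rangle$, which denotes the residual of $gR_q$ after $\alpha(gd)$. It remains to start in a state denoting $\mathcal L_\epsilon$, and to let $q$ accept iff $\epsilon\in R_q$.

For the converse, lanes in the same state are twins, and $q$ together with $\mathrm{hist}(\sigma)$ determines the residual up to symmetry. □

## 5. Witnesses and Cuts

Tests will show that two particular lanes differ. To define a variable, we need a partition of all lanes. The next lemma bridges this gap.

**Definition 5.1 (Witness system).** A *witness system* on a finite set $I$ is a notion of witness for pairs $\{i,j\}\subseteq I$ with the following property. From a witness for $\{i,j\}$ and any third element $l$, two membership queries produce a witness for $\{i,l\}$ or for $\{l,j\}$. □

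**Lemma 5.2 (Cut lemma).** *From a witness for $\{i,j\}$, at most $|I|^2$ queries produce a set $Y\subseteq I$ with $i\in Y$ and $j\notin Y$, together with witnesses for all pairs that have exactly one element in $Y$.*

*Proof.* Join two elements by an edge if no witness for them is known. While $i$ and $j$ are connected, take a shortest path $y_0,y_1,y_2,\dots$ from $i$ to $j$. It has at least two edges, and $y_0,y_2$ are not adjacent, so they have a witness. Two queries then remove the edge $y_0y_1$ or the edge $y_1y_2$. After at most $\binom{|I|}{2}$ rounds, take $Y$ to be the component of $i$. □

## 6. Learning Bitwise Machines

In this section, $\mathcal L$ is accepted by a bitwise machine with $n$ locations and $k$ lane states. The Learner need not know $n$ or $k$. Put $K=2^k-1$ and $N=n2^{kK}$.

### 6.1. Preliminaries

The *column* of a lane in a word is the sequence of bits that it receives. Order and multiplicity of columns do not affect a bitwise machine. We therefore identify a word with its action sequence and its nonempty set of columns, and usually leave the actions implicit.

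**Definition 6.1 (Gluing).** A *colored prefix* $P$ is an action sequence with a nonempty set of pairs $(c,\gamma)$ of a column and a color. A *colored suffix* $V$ is an action sequence with a nonempty set of pairs $(\gamma,c')$. If the same colors occur in both, then $P\otimes V$ is the word with the concatenated actions and the columns
$$\{cc' : (c,\gamma)\in P \text{ and } (\gamma,c')\in V \text{ for some }\gamma\}.$$
The *type* of $P$ consists of the location that the target reaches on $P$, and the set of pairs $(s,\gamma)$ such that a column of color $\gamma$ ends in lane state $s$. We then say that $\gamma$ *carries* $s$. □

After the prefix part of $P\otimes V$, the target has a lane in state $s$ with remaining column $c'$ exactly when some $\gamma$ carries $s$ and $(\gamma,c')\in V$. Thus $\mathcal L(P\otimes V)$ depends only on $V$ and the type of $P$. With colors from $[K]$, there are at most $N$ types.

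Let $P$ have color set $C$. A *pattern* for $P$ is a set $A\subseteq C\times\{0,1\}$ in which every color occurs. The *extension* $P\cdot(\alpha,A)$ appends the action $\alpha$ and has the pairs $(cb,(\gamma,b))$ with $(c,\gamma)\in P$ and $(\gamma,b)\in A$. Its color set is $A$.

A suffix $V$ with first action $\alpha$ determines the pattern $A=\{(\gamma,b):(\gamma,bc)\in V\}$ and the *tail* $V'=\{((\gamma,b),c):(\gamma,bc)\in V\}$. By definition,
$$P\otimes V=(P\cdot(\alpha,A))\otimes V'. \tag{1}$$

For an extension $E$, a *witness* for two colors $a,a'$ is a suffix $V$ and a column $c$ such that $V$ contains one of $(a,c),(a',c)$, and adding the other changes $\mathcal L(E\otimes V)$. Colors that carry the same set of states have no witness.

This is a witness system. Suppose that $(a,c)\in V$, and let $a''$ be a third color. Two consecutive members of
$$V,\qquad V\cup\{(a'',c)\},\qquad V\cup\{(a'',c),(a',c)\},\qquad V\cup\{(a',c)\} \tag{2}$$
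have different outcomes, which gives a witness for $\{a,a''\}$ or $\{a'',a'\}$.

### 6.2. Algorithm description

The Learner maintains a set $U$ of *short prefixes*, initially containing only $P_0=\{(\epsilon,1)\}$, and an initially empty set $\mathcal V$ of colored suffixes. The *row* of $P$ consists of its color set, its label $\mathcal L(P)$, and the values $\mathcal L(P\otimes V)$ for the $V\in\mathcal V$ with that color set. Short prefixes always have distinct rows.

Each triple $\tau=(P,\alpha,A)$, with $P\in U$ and $A$ a pattern for $P$, has an extension $E_\tau=P\cdot(\alpha,A)$. It also has a map $f_\tau$ from $A$ onto some $[j]$, initially constant. We write $f_\tau(E_\tau)$ for the recolored extension.

**Hypothesis construction.** While some $f_\tau(E_\tau)$ has a row that no short prefix has, we *prune* a copy of it and add the result to $U$. Pruning deletes one pair at a time, as long as some deletion leaves the row unchanged.

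The hypothesis $\mathcal H$ has locations $U$, starts in $P_0$ with all lanes in state 1, and labels $P$ by $\mathcal L(P)$. Its transition for $\tau$ has assignment $f_\tau$ and leads to the short prefix with the row of $f_\tau(E_\tau)$. Whenever $\mathcal H$ is in $P$, the occupied lane states are exactly the colors of $P$, so no other transitions are needed.

**Counterexample analysis.** Let $z$ be a counterexample of length $\ell$. After $t$ steps on $z$, let $P_t$ be the location of $\mathcal H$, and let $V_t$ pair the state of each lane in $\mathcal H$ with its remaining column. Put $b_t=\mathcal L(P_t\otimes V_t)$. Then $b_0=\mathcal L(z)$ and $b_\ell=\mathcal H(z)$, so $b_t\ne b_{t+1}$ for some $t$.

Let $E$ and $f$ belong to the transition taken in step $t+1$, and let $V'$ be the tail of $V_t$. Then $V_{t+1}=f(V')$, and $b_t=\mathcal L(E\otimes V')$ by (1). We query $b=\mathcal L(f(E)\otimes V_{t+1})$.

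*Case 1: New location.* If $b=b_t$, we add $V_{t+1}$ to $\mathcal V$. This separates $f(E)$ from $P_{t+1}$, the only short prefix that had its row. Hence $U$ grows.

*Case 2: New assignment.* Suppose that $b\neq b_t$. We have $f(E)\otimes f(V')=E\otimes V''$, where
$$V''=\{(a',c): (a,c)\in V' \text{ for some } a \text{ with } f(a)=f(a')\}.$$
Adding the pairs of $V''\setminus V'$ to $V'$ one at a time gives a witness for two colors with the same image under $f$. Lemma 5.2 gives a set $Y$ that separates them. We refine $f$ by splitting its classes along $Y$.

### 6.3. Correctness and termination

**Lemma 6.2.** *The algorithm finds a correct hypothesis after at most $N+K3^K|\Sigma|N$ counterexamples. For fixed $k$, its time is polynomial in $n$, $|\Sigma|$, and the maximal length and width of counterexamples.*

*Proof.* Every pair split in Case 2 has a witness. So $f_\tau$ never separates colors that carry the same set of states in $E_\tau$, and it has at most $K$ values. Distinct rows imply distinct types, whence $|U|\le N$. There are at most $3^K|\Sigma|N$ triples $\tau$, and each $f_\tau$ is refined fewer than $K$ times. This bounds the number of counterexamples.

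It remains to bound the size of short prefixes, since an extension can double the number of pairs. Each new short prefix is one step longer than an earlier one, so lengths are below $N$.

Consider a colored prefix of length $t$ with at most $K$ colors. For each step and each combination of lane state and input bit present in that step, select a pair that exhibits it. Also select a pair for each $(s,\gamma)$ in the type. Deleting an unselected pair leaves every transition of the target unchanged, by induction on the steps. It therefore preserves the type and the row. Thus pruning leaves at most $2kt+kK$ pairs, and all queries have polynomial size. □

The hypothesis may use more lane states than the target. These can be removed without further queries.

**Lemma 6.3.** *For fixed $k$, a correct hypothesis can be converted in polynomial time into an equivalent bitwise machine with at most $k$ lane states and no more locations.*

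*Proof.* Discard unreachable locations. Every path of transitions is followed by some word, obtained by taking extensions, so this is graph reachability. Let $\mathcal H_P(V)$ be the label given by $\mathcal H$ when started in $P$ with lanes as described by $V$.

Call two colors of $P$ *mergeable* if they have no witness for the function $\mathcal H_P$. By (2), this is an equivalence relation. The value $\mathcal H_P(V)$ does not change if we *saturate* $V$ by adding $(\gamma',c)$ whenever $(\gamma,c)\in V$ and $\gamma,\gamma'$ are mergeable. Mergeability is decided by reachability in two copies of $\mathcal H$. One records the two locations, the set of occurring pairs of lane states, and the states of the two distinguished lanes of a witness.

There are at most $k$ classes. Let $P^*$ be a word reaching $P$, colored by the valuation of $\mathcal H$. Suppose that columns $c_1,c_2$ of colors $\gamma,\gamma'$ end in the same target state, and let $(\gamma,c)\in V$. Adding the column $c_2c$ to $P^*\otimes V$ does not affect the target, because $c_1c$ is present. For $\mathcal H$, it amounts to adding $(\gamma',c)$ to $V$. Since $\mathcal H$ is correct, and the argument is symmetric, $\gamma$ and $\gamma'$ are mergeable.

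The new machine uses classes as lane states. On a pattern $\bar A$ of classes, it takes the transition $(P',f)$ of $\mathcal H$ for $A=\{(\gamma,b):([\gamma],b)\in\bar A\}$, and maps $([\gamma],b)$ to $[f(\gamma,b)]$.

To see that this is well defined, let $\gamma,\gamma'$ be mergeable, and let a suffix $V_1$ for $P'$ contain $(f(\gamma,b),c)$. The suffix
$$V=\{(\theta,b'c'):(\theta,b')\in A,\ (f(\theta,b'),c')\in V_1\}$$
has pattern $A$, becomes $V_1$ after one step, and contains $(\gamma,bc)$. Adding $(\gamma',bc)$ preserves its pattern and its label, and adds $(f(\gamma',b),c)$ to $V_1$. By symmetry, $f(\gamma,b)$ and $f(\gamma',b)$ are mergeable.

Equivalence follows by induction on the length of a suffix, saturating it before each step. □

Together, the lemmas yield the following theorem.

**Theorem 6.4.** *For every fixed $k$, bitwise machines with $n$ locations and $k$ lane states are learnable by a deterministic algorithm, using $O(n|\Sigma|)$ equivalence queries and membership queries of unrestricted width. The time is polynomial in $n$, $|\Sigma|$, and the maximal length and width of counterexamples. The result has $O(n)$ locations and at most $k$ lane states, and is correct for all widths.* □

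## 7. Learning Counting Machines

We now fix the width $w$, so lanes can no longer be duplicated. The target is a counting machine with at most $n$ locations and $k$ lane states, where $n$ and $k$ are known. Put
$$M=n(w+1)^{k^2}.$$
In this section, *polynomial* means polynomial in $|\Sigma|$, $M$, the relevant bound on word length, and $\log(1/\delta)$, where $\delta$ is the permitted failure probability.

The algorithm has three layers. The first learns a *predictor*, a program that colors lanes and labels words of bounded length. The second extracts counting machines from predictors. The third removes the length bound.

### 7.1. Preliminaries

**Definition 7.1 (Marked prefixes, tests and moves).**

- A *marked prefix* is a pair $P=(u,\kappa)$ of a word and a coloring $\kappa:[w]\to[k]$. Its *profile* is $\mathrm{hist}(\kappa)$. If $u$ leads the target to $\langle q,\sigma\rangle$, its *type* is $(q,\mathrm{hist}(\sigma,\kappa))$.
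- A *test* is a pair $X=(\kappa^*,Z)$ of a coloring and a set $Z$ of labeled suffixes $(v,b)$. For $P$ of profile $\mathrm{hist}(\kappa^*)$, choose $g$ uniformly subject to $g\kappa^*=\kappa$. Then $X(P)$ is the probability that $\mathcal L(u\cdot gv)=b$ for all $(v,b)\in Z$.
- A *move* is a triple $\mu=(\alpha,h,f)$ of an action, a histogram over $[k]\times\{0,1\}$, and an assignment. It applies to $P$ if the first marginal of $h$ is the profile of $P$. Then $P\mu$ is the random marked prefix $(u\alpha(d),f(\kappa,d))$, where $d$ is uniform subject to $\mathrm{hist}(\kappa,d)=h$. □

There are at most $M$ types and at most $|\Sigma|M^4$ moves.

**Lemma 7.2.** *The value $X(P)$ and the distribution of the type of $P\mu$ depend on $P$ only through its type. Hence the same holds for $\mathbb E[X(P\mu_1\cdots\mu_t)]$.*

*Proof.* If $(u,\kappa)$ and $(u',\kappa')$ have the same type, some $g_0$ maps the target valuation and the coloring of the first to those of the second. Then $\mathcal L(u'\cdot g_0v)=\mathcal L(uv)$ for all $v$. The bijections $g\mapsto g_0g$ and $d\mapsto g_0d$ match the random choices on the two sides. □

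A *witness at $u$* for lanes $i,j$ is a suffix $v$ with $\mathcal L(uv)\ne\mathcal L(u\cdot(i\,j)v)$. It shows that $i$ and $j$ are in different states after $u$. The identity $(i\,j)=(i\,l)(l\,j)(i\,l)$ makes this a witness system on $[w]$.

### 7.2. Predictors

Fix a length bound $m\ge1$, and put $\eta=1/(4k)$ and $\varepsilon=\eta^2/(10m)$. The Learner maintains a *model* with the following parts.

- An initial coloring $\kappa_0$, at first constant.
- For each $t\le m$, a list of *anchors*, which are marked prefixes of length $t$. The only anchor of length 0 is $P_0=(\epsilon,\kappa_0)$.
- For each anchor $P$ of length less than $m$ and each applicable move $\mu$, a *pool* of $J$ independent samples of $P\mu$.
- For each sample $E$, an initially empty set of *excluded* anchors. The sample *points to* the first anchor of its length and profile that is not excluded. If there is none, $E$ becomes an anchor and its pools are drawn.
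- An initially empty set of *marks* $(P,\alpha,h,B)$, where $P$ is an anchor and $B\subseteq[k]\times\{0,1\}$.

A mark records evidence for a split. Call $B$ *sound* for $(u,\kappa)$ and $\alpha(d)$ if, after $u\alpha(d)$, no lane $i$ with $(\kappa(i),d(i))\in B$ has the same target state as a lane whose pair is outside $B$. With high probability, we will maintain four invariants.

1. **(I1)** Lanes with the same initial target state have the same color under $\kappa_0$.
2. **(I2)** The distribution of types in each pool is within total variation distance $\varepsilon$ of that of $P\mu$.
3. **(I3)** An anchor is excluded for $E$ only if its type differs from that of $E$.
4. **(I4)** For each mark $((u,\kappa),\alpha,h,B)$, the set $B$ is sound with probability at least $1-2\eta$ over a uniform $d$ with $\mathrm{hist}(\kappa,d)=h$.

By (I3), anchors of equal length have distinct types, so there are at most $M$ of each length.

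The model defines a *predictor* $\Pi$. While reading $\alpha_1(d_1)\alpha_2(d_2)\cdots$, it computes colorings $\kappa_t$ and distributions $\beta_t$ on anchors of length $t$ and profile $\mathrm{hist}(\kappa_t)$. Initially $\beta_0$ is concentrated on $P_0$. Step $t$ proceeds as follows.

1. Let $h_t=\mathrm{hist}(\kappa_{t-1},d_t)$. Call $B$ *endorsed* if the anchors $P$ with a mark $(P,\alpha_t,h_t,B)$ have $\beta_{t-1}$-mass at least $1-\eta$.
2. The endorsed sets generate a partition of the support of $h_t$. Let $f_t$ number its classes in a fixed order, with value 1 outside the support. Put $\mu_t=(\alpha_t,h_t,f_t)$ and $\kappa_t=f_t(\kappa_{t-1},d_t)$.
3. Let $\beta_t$ be the distribution of the anchor pointed to by a uniform sample from the pool of $(P,\mu_t)$, where $P$ is drawn from $\beta_{t-1}$.

A word $u$ of length $t\le m$ gets $\Pi(u)=+$ iff the anchors whose words the target accepts have $\beta_t$-mass above $1/2$. We write $\kappa_u$ for its final coloring. All distributions are computed exactly, in polynomial time.

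The predictor depends on data values only through histograms. By induction on $v$,
$$\Pi(u\cdot gv)=\Pi(uv)\quad\text{whenever } g\kappa_u=\kappa_u. \tag{3}$$

**Lemma 7.3.** *Under (I4), the partition in item 2 has at most $k$ classes.*

*Proof.* Otherwise, choose endorsed sets one at a time so that each increases the number of classes. At most $k$ of them generate more than $k$ classes. Draw an anchor from $\beta_{t-1}$, and then a uniform $d$ that gives histogram $h_t$. Each chosen set fails to be sound with probability at most $3\eta$. Since $3k\eta<1$, they are all sound for some outcome. In that outcome, $k+1$ lanes have distinct target states, which is impossible. □

### 7.3. Counterexample analysis

An *error* is a word $z=\alpha_1(d_1)\cdots\alpha_\ell(d_\ell)$ with $\ell\le m$ and $\Pi(z)\neq\mathcal L(z)$. Let $z_t$ be its prefix of length $t$, and let $\kappa_t,h_t,\mu_t,\beta_t$ be computed by the current predictor.

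A *goal* is a position $t$ with a test $X=(\kappa_t,Z)$ such that $\mathcal L(z_tv)=b$ for all $(v,b)\in Z$. For the current goal and $s\le t$, put
$$F_s(P)=\mathbb E[X(P\mu_{s+1}\cdots\mu_t)].$$
The initial goal has $t=\ell$ and $Z=\{(\epsilon,\mathcal L(z))\}$. Steps 1 and 2 move the goal to the left until it survives random shuffling. Steps 3 and 4 then use it to improve the model.

**Step 1: Shuffle.** A *trial* draws independent uniform permutations $\pi_s$ with $\pi_s\kappa_s=\kappa_s$, for $0\le s\le t$. With $g_s=\pi_0\cdots\pi_s$, it checks that
$$\mathcal L\big(\alpha_1(g_0d_1)\cdots\alpha_t(g_{t-1}d_t)\cdot g_tv\big)=b\quad\text{for all }(v,b)\in Z.$$

Let $g_{-1}$ be the identity. Given the earlier choices, $g_s$ is uniform among the permutations that map $\kappa_s$ to $g_{s-1}\kappa_s$. Moreover, $f_{s+1}(g_s\kappa_s,g_sd_{s+1})=g_s\kappa_{s+1}$. So the shuffled prefix of length $s$, marked by $g_{s-1}\kappa_s$, is distributed as $P_0\mu_1\cdots\mu_s$. A trial therefore succeeds with probability $F_0(P_0)$.

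We perform $T$ trials and go to Step 3 if all succeed. Otherwise, take a failed trial and a pair $(v,b)$ on which it fails. Replace $\pi_0,\pi_1,\dots,\pi_t$ by the identity, in this order. The last word is $z_tv$, which has label $b$, so some replacement changes the label. This gives $s\le t$ and a suffix $v'$ with
$$\mathcal L(z_s\cdot\pi_sv')\ne\mathcal L(z_sv').$$
Write $\pi_s$ as a product of transpositions within colors, and apply them one at a time. We obtain a witness at $z_s$ for lanes $i,j$ with $\kappa_s(i)=\kappa_s(j)$.

**Step 2: Cut.** Lemma 5.2 gives a set $Y$ of lanes that separates $i$ from $j$, with witnesses at $z_s$ for all crossing pairs. There are three cases.

*Case 1: $s=0$.* We split the colors of $\kappa_0$ along $Y$, rebuild the rest of the model from scratch, and stop. This preserves (I1), so at most $k$ colors are used.

*Case 2: $s>0$, and some crossing pair agrees on both $\kappa_{s-1}$ and $d_s$.* Its transposition fixes $d_s$. Prepending $\alpha_s(d_s)$ to its witness therefore gives a witness at $z_{s-1}$ for two lanes of the same color. We repeat Step 2 with this pair and $s-1$.

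*Case 3: Otherwise.* Then $Y=\{l:(\kappa_{s-1}(l),d_s(l))\in B\}$ for some $B$. This set is not endorsed in step $s$, because $\kappa_s(i)=\kappa_s(j)$. We form a new goal at position $s-1$. For each crossing pair $\{i',j'\}$ with witness $v$, its set $Z$ contains $\alpha_s(d_s)\,v$ and $\alpha_s(d_s)\cdot(i'\,j')v$, with their labels after $z_{s-1}$. We return to Step 1.

The test $X$ built in Case 3 certifies $B$ on any marked prefix $P=(u,\kappa)$ of the right profile. Indeed, suppose that $g\kappa_{s-1}=\kappa$ and all labels in $Z$ are reproduced under $g$. Then each $gv$ is a witness at $u\alpha_s(gd_s)$ for $g(i'),g(j')$, so $B$ is sound for $P$ and $\alpha_s(gd_s)$. Since $gd_s$ is uniform subject to histogram $h_s$,
$$\Pr[B\text{ is sound for }P]\ \ge\ X(P). \tag{4}$$

**Step 3: Compare.** For $1\le s\le t$, we estimate $F_s$ within $\varepsilon$ on every anchor and sample of length $s$ and profile $\mathrm{hist}(\kappa_s)$. If the estimates for a sample and the anchor it points to differ by more than $2\varepsilon$, we exclude that anchor for the sample and stop. By Lemma 7.2, this preserves (I3).

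**Step 4: Mark.** We show below that this step is reached only with a goal built in Case 3, for some set $B$. We estimate $X(P)$ within $\eta/2$ for every anchor $P$ of length $t$ and profile $\mathrm{hist}(\kappa_t)$. We add the mark $(P,\alpha_{t+1},h_{t+1},B)$ whenever the estimate is at least $1-3\eta/2$. By (4), this preserves (I4).

**Lemma 7.4.** *For suitable polynomial sample sizes, the following holds with probability at least $1-\delta$. However errors are chosen, only polynomially many occur, and each is processed in polynomial time.*

*Proof.* Assume for now that sampling is *accurate*: pools satisfy (I2), estimates have the stated precision, and $T$ successful trials occur only when $F_0(P_0)\ge1-\eta^2/2$. Then all invariants hold. Positions decrease strictly between visits to Step 2, and $|Z|\le w^2$, so processing takes polynomial time.

Suppose that Step 4 is reached. Then the values of $F_s$ on a relevant sample and on its anchor differ by at most $4\varepsilon$. Also $F_{s-1}(P)=\mathbb E[F_s(P\mu_s)]$, and $F_s$ is a function of types with values in $[0,1]$. By (I2), the pool average of $F_s$ is within $\varepsilon$ of $F_{s-1}(P)$. Hence
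$$\big|\,\mathbb E_{\beta_{s-1}}F_{s-1}-\mathbb E_{\beta_s}F_s\,\big|\le5\varepsilon.$$
Summing over $s$ gives
$$\mathbb E_{\beta_t}X\ \ge\ F_0(P_0)-5m\varepsilon\ \ge\ 1-\eta^2. \tag{5}$$

For the initial goal, (5) says that the anchors with label $\mathcal L(z)$ have mass above $1/2$. This contradicts $\Pi(z)\ne\mathcal L(z)$, so the goal comes from Case 3. By Markov's inequality, the anchors with $X(P)\ge1-\eta$ have $\beta_t$-mass at least $1-\eta$, and Step 4 marks all of them. As $B$ was not endorsed, at least one mark is new.

Thus every error refines $\kappa_0$, adds an exclusion, or adds a mark. There are fewer than $k$ refinements. Between them, there are at most $(m+1)M$ anchors and $m|\Sigma|M^5$ pools. Each sample has at most $M$ exclusions, and each anchor has at most $|\Sigma|M^4$ marks. The number of errors is therefore polynomial if $J$ is.

It remains to ensure accuracy. The bound on the number of pools does not depend on $J$. Hoeffding's inequality and a union bound over the at most $2^M$ sets of types give (I2) for all pools with a polynomial $J$. The number of estimates and of visits to Step 1 is then polynomial, up to the first inaccuracy. Each uses fresh randomness, so polynomial sample sizes keep the total failure probability below $\delta$, even when errors are chosen adaptively. □

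### 7.4. Hypothesis construction

A predictor can pass through exponentially many distributions $\beta_t$, so it is not itself a small machine. We therefore apply $L^*$ to the predictor. If the resulting machine grows too large, we can find an error without the Teacher's help.

**Lemma 7.5.** *For every $\ell_0$, there is a learner whose hypotheses are counting machines with at most $M$ locations and $k$ lane states, and which has the following property with probability at least $1-\delta$. If all counterexamples have length at most $\ell_0$, it receives only polynomially many and runs in polynomial time.*

*Proof.* Use predictors with $m=M+\ell_0$. For a word $u$, a coloring $\nu$ with $\mathrm{hist}(\nu)=\mathrm{hist}(\kappa_u)$, and a suffix $v$, put
$$\Pi[u,\nu,v]=\Pi(u\cdot gv)\quad\text{for any } g \text{ with } g\nu=\kappa_u.$$
This is well defined by (3).

Maintain a set $\mathcal V$ of pairs $(\nu,v)$, initially empty. The *row* of $u$ consists of $\mathrm{hist}(\kappa_u)$, the label $\Pi(u)$, and the defined values $\Pi[u,\nu,v]$ for $(\nu,v)\in\mathcal V$. Maintain also a prefix-closed set $U$ of words with distinct rows, initially $\{\epsilon\}$. Both sets are reset whenever $\Pi$ changes.

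For each $u\in U$, each $\alpha$, and each histogram $h$ with first marginal $\mathrm{hist}(\kappa_u)$, fix $d$ with $\mathrm{hist}(\kappa_u,d)=h$. Add $u\alpha(d)$ to $U$ if its row is new. Continue until no row is new or $|U|=M+1$. All prefixes involved have length at most $M$.

*Too many rows.* If $|U|=M+1$, two marked prefixes $(u,\kappa_u)$ and $(u',\kappa_{u'})$ have the same type. Their rows differ, so $\Pi[u,\nu,v]\ne\Pi[u',\nu,v]$ for some entry, possibly with $v$ empty. Choose $g,g'$ uniformly subject to $g\nu=\kappa_u$ and $g'\nu=\kappa_{u'}$. By Lemma 7.2, the labels $\mathcal L(u\cdot gv)$ and $\mathcal L(u'\cdot g'v)$ have the same distribution. The two predictions are constant and opposite, so their error probabilities sum to 1. Testing every table entry under a random permutation thus finds an error with probability at least $1/2$. We repeat until one is found, and process it.

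*Hypothesis.* Otherwise, let $\mathcal H$ have locations $U$, initial state $\langle\epsilon,\kappa_0\rangle$, and labels $\Pi(u)$. Put $\Delta(u,\alpha,h)=(u',f)$, where $u'$ has the row of $u\alpha(d)$ and $f$ is the last assignment of $\Pi$ on $u\alpha(d)$. In location $u$, the valuation always has histogram $\mathrm{hist}(\kappa_u)$, so the remaining values of $\Delta$ are irrelevant.

*Counterexamples.* Let $\mathcal H(z)\ne\mathcal L(z)$. If $z$ is an error of $\Pi$, we process it. Otherwise $\Pi(z)\ne\mathcal H(z)$. Let $\langle u_t,\nu_t\rangle$ be the state of $\mathcal H$ after $t$ steps, and let $v_t$ be the rest of $z$. The sequence $b_t=\Pi[u_t,\nu_t,v_t]$ starts with $\Pi(z)$ and ends with $\mathcal H(z)$, so $b_t\ne b_{t+1}$ for some $t$.

Let $u_t\alpha(d)$ represent the transition taken in step $t+1$. Some $g$ maps $(\nu_t,d_{t+1})$ to $(\kappa_{u_t},d)$, and hence maps $\nu_{t+1}$ to $\kappa_{u_t\alpha(d)}$. It follows that $b_t=\Pi[u_t\alpha(d),\nu_{t+1},v_{t+1}]$. Adding $(\nu_{t+1},v_{t+1})$ to $\mathcal V$ separates $u_t\alpha(d)$ from $u_{t+1}$, so $U$ grows.

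At most $M+1$ counterexamples are received for each predictor. Lemma 7.4, with failure probability $\delta/2$, bounds the number of predictors. With probability at least $1-\delta/2$, all searches for errors end within polynomially many repetitions. □

### 7.5. Correctness and termination

A Teacher could return ever longer counterexamples. We deal with this by shortening them.

**Theorem 7.6.** *There is a randomized algorithm that, given $\Sigma,w,n,k,\delta$, learns any counting machine of width $w$ with at most $n$ locations and $k$ lane states from membership and equivalence queries. Put $M=n(w+1)^{k^2}$. With probability at least $1-\delta$:*

- *it returns an equivalent counting machine with $k$ lane states and at most $M$ locations;*
- *the number of equivalence queries is polynomial in $|\Sigma|$, $M$ and $\log(1/\delta)$;*
- *the time is polynomial in these quantities and the length of the longest counterexample.*

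*Proof.* Two known machines with at most $M$ locations and $k$ lane states can be compared in polynomial time. Up to a permutation, a pair of states is determined by $(q,q',\mathrm{hist}(\sigma,\sigma'))$, and there are at most $M^3$ such triples. The next triple is determined by the current locations, the action and $\mathrm{hist}(\sigma,\sigma',d)$. A breadth-first search, keeping one concrete word per triple, finds a distinguishing word of length below $M^3$ if there is any.

Run the learner of Lemma 7.5 with $\ell_0=M^3$. Suppose that its hypothesis $\mathcal H$ receives a longer counterexample $z$. Start an auxiliary copy of that learner with length bound $|z|$, and repeat the following with its current hypothesis $\mathcal H'$.

- If $\mathcal H'(z)\ne\mathcal L(z)$, give $z$ to the auxiliary learner.
- Otherwise $\mathcal H$ and $\mathcal H'$ differ on $z$. Compute a word $y$ of length below $M^3$ on which they differ, and query $\mathcal L(y)$. If $\mathcal H'$ is wrong, give $y$ to the auxiliary learner. If $\mathcal H$ is wrong, give $y$ to the main learner and discard the auxiliary one.

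By Lemma 7.5, this loop ends in polynomial time. It makes no equivalence queries. The main learner sees only short counterexamples, so their number is at most some $R$ polynomial in $|\Sigma|$, $M$ and $\log(1/\delta)$. Allow failure probability $\delta/2$ for the main learner and $\delta/(2R+2)$ for each auxiliary learner. □

By Theorem 4.2, this algorithm learns *every* regular language over width-$w$ symbols, when $n$ and $k$ are taken to be bounds on its symmetric index and diversity.

## 8. Set Variables and Limits

**Set variables.** A *set machine* is a deterministic EFSM whose symbols carry one value $p$ from an infinite domain. It has $r$ variables that hold finite sets, initially empty. Assignments use terms built from the variables, $\emptyset$ and $\{p\}$ by union, intersection and difference. Guards are arbitrary conditions on the sizes of such terms, for example $p\in x$, $x=\emptyset$ or $|x|<|y|$. Registers are sets with at most one element. Such machines describe set containers, and servers that keep a finite state for each of arbitrarily many sessions.

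**Corollary 8.1.** *Fix $r$. Given $n$ and $w$, the behavior of a set machine with at most $n$ locations and $r$ variables can be learned exactly on all words with at most $w$ distinct data values, with equivalence queries restricted to these words. With probability at least $1-\delta$, the time is polynomial in $n$, $w$, $|\Sigma|$, $\log(1/\delta)$ and the length of counterexamples.*

*Proof.* Renaming data values preserves acceptance, so we may take them from $[w]$. Encode the value $i$ by the vector with a single 1 in lane $i$, and send all other vectors to a rejecting sink. This gives a counting machine with $n+1$ locations and $2^r$ lane states, to which Theorem 7.6 applies. The Learner answers membership queries on ill-formed words itself. Before each equivalence query, it searches over locations and histograms for an ill-formed word that the hypothesis accepts, and uses any such word as the counterexample. □

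**Limits.** Our proofs rely on lanes being interchangeable. The next theorem shows that simple ways of telling them apart destroy learnability. We use the following result of Angluin and Kharitonov [AK95]. If factoring Blum integers, inverting RSA, or deciding quadratic residuosity is intractable, then Boolean formulas are not predictable in polynomial time from random examples and membership queries.

**Theorem 8.2.** *Under any of these assumptions, none of the following classes is learnable in polynomial time from membership and equivalence queries, even with arbitrary hypotheses that can be evaluated in polynomial time:*

1. *EFSMs with two $w$-bit variables, zero tests and bitwise assignments, extended by left shift or by addition modulo $2^w$;*
2. *set machines over $\mathbb N$ with two sets and one register $x$, extended by the guard $x<p$ or by the guard $x+1=p$;*
3. *counting machines, if the time must also be polynomial in $k$.*

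*Proof.* A formula $\varphi$ over $\wedge,\vee,\neg$ with $w$ variables and $s$ leaves is evaluated by an acyclic branching program with $s$ test nodes. In each case, the machine first stores an assignment $d$. It then runs this program in its control, for a fixed polynomial number of steps, and accepts iff the word has the prescribed shape and $\varphi(d)$ holds. It suffices to explain how bit $j$ is read.

1. The first symbol stores $d$ in $x$. To read bit $j$, set $y:=\neg((\neg0)\ll1)$, which is 1, shift it $j-1$ times, and test $x\wedge y\neq0$. A shift can be written $y+y$.
2. The first $w$ symbols must carry increasing (respectively, consecutive) values, and their actions spell $d$. All values enter one set, and those at positions with a 1 also enter the other. Each read requires $w$ increasing (consecutive) values from the first set. These are necessarily the original values in order, so the machine tests the $j$th for membership in the second set.
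3. With $k=2w$, the state of a lane holds its index and its bit of $d$. The histogram reveals each bit.

The shape of a word can be checked without knowing $\varphi$. Hence each membership query costs at most one query to $\varphi$, and each example for $\varphi$ translates into a word of polynomial length. Replacing equivalence queries by random examples, as in [Ang87], turns a polynomial-time learner into a predictor for formulas. □

## 9. Conclusions

We have shown that hidden, computed variables can be inferred exactly from acceptance alone. For a fixed number of variables with bitwise assignments and counting guards, the cost is polynomial in the word width. With zero tests and tests of unrestricted width, one model is learned for all widths. In both cases the Learner does not need the true lane states to get started, because it can glue words along a provisional coloring and refine that coloring from witnesses.

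Several questions remain. We do not know whether Theorem 7.6 can be derandomized, or whether its exponent $O(k^2)$ can be lowered to $O(k)$. Theorem 8.2 rules out general set variables over ordered data, but leaves open machines with a single priority queue, the unbounded version of a case study in [CHJS16].
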